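# A dimension-free Hölderian error bound and logarithmic complexity for perturbed monotone linear complementarity problems with a random solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear complementarity problems of order $n$ whose matrix is an arbitrary monotone matrix of norm at most one plus a skew-symmetric Gaussian perturbation of norm about $\sigma\le1$. The right-hand side is generated from a strictly complementary solution with random support and random entries. We prove that, with probability $1-\varepsilon$, the natural residual provides a Hölderian error bound of order $1/2$ in the root-mean-square norm, up to an additive term of order $1/n$, with a constant and a radius independent of $n$. We then give a regularized Newton method that uses at most $\log_2n$ matrix factorizations and $\mathrm{poly}(1/\sigma)\log n$ linear solves. With the same probability, it reduces the problem exactly to one with $\mathrm{poly}(1/\sigma,\log(1/\varepsilon))$ complementarity conditions. Both results also hold for linear programs of proportional dimensions with a perturbed arbitrary constraint matrix and a random optimal solution.

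**Keywords:** linear complementarity problem; linear programming; inexact Levenberg-Marquardt method; Hölderian error bound; probabilistic analysis

**Mathematics Subject Classification:** 90C33, 65K05, 90C05, 60B20

## 1. Introduction

Consider the linear complementarity problem (LCP)

$$u=Mv+q,\qquad u\ge0,\quad v\ge0,\quad u^Tv=0, \tag{1.1}$$

where $M\in\mathbb R^{n\times n}$ is monotone, that is, $h^TMh\ge0$ for all $h$. It is equivalent to the equation $F(v):=\min(v,Mv+q)=0$, and it includes linear and convex quadratic programming.

Levenberg-Marquardt (LM) methods for such equations are usually analyzed through error bounds. Yamashita and Fukushima [20] obtained quadratic convergence for smooth equations under a local error bound. Wang and Fan [17] treated the inexact LM method under a Hölderian local error bound. Zhao and Tang [21] extended that analysis to a family of LM parameters and perturbation vectors. They also tested their method on random LCPs with $1000\le n\le2500$, and every successful run took between three and seven iterations. Local theory cannot explain counts that are so insensitive to $n$. A local error bound always holds for (1.1) [13], but its constant and radius depend on the instance, and a method must first reach the region where it applies.

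The published global bounds that we know of grow like a power of $n$. Interior-point methods use $O(\sqrt n)$ linear solves per digit of accuracy [10]; see [11] for a refinement for linear programs and [8] for recent work on LCPs. In Todd's model [15], a linear program is built from a Gaussian matrix and a random solution. There Anstreicher, Ji, Potra and Ye [3] obtained $O(\sqrt n\log n)$ expected iterations. In a model of the same kind, Xiong [19] showed that a restarted first-order method finds the optimal basis in $\tilde O(n^{2.5})$ iterations. For arbitrary linear programs with a Gaussian perturbation of size $\sigma$, the condition number estimate of Dunagan, Spielman and Teng [7] leads to $O(\sqrt n\log(n/\sigma))$ iterations.

In this paper the solution is random, as in [15, 19], while the matrix is a perturbation of an arbitrary one, as in [7]. We take $M=\bar M+\sigma W$, where $\bar M$ is any monotone matrix with $\|\bar M\|\le1$ and $W$ is skew-symmetric Gaussian with entries of variance $1/n$. Section 4 defines this model and a version for linear programs. In both, the following statements hold with probability at least $1-Ce^{-k/C}$, where $k\ge1$ is a parameter and $C$ depends only on the constant in the assumptions on the random solution.

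* Whenever $\|v-v^*\|\le\sqrt n$, where $v^*$ is the generating solution,
$$\frac{\|v-v^*\|}{\sqrt n}\le\Big(\frac2\sigma\Big)^{C}\left[\Big(\frac{\|F(v)\|}{\sqrt n}\Big)^{1/2}+\frac kn\right]. \tag{1.2}$$
The order $1/2$ cannot be improved if $\bar M$ is skew-symmetric.
* A regularized Newton method reduces (1.1) exactly to a problem with at most $(2/\sigma)^Ck^{3/2}$ complementarity conditions. It needs at most $\log_2n$ factorizations and $(2/\sigma)^C\log_2n$ linear solves.

For fixed $\sigma$ and a fixed confidence level, an exact solution therefore costs $O(\log n)$ linear solves and one problem of bounded size. The power of $n$ in the earlier bounds disappears. In comparison with [7], we pay for this with a polynomial dependence on $1/\sigma$ and with the assumption of a random solution. Our method and our random model differ from those tested in [21].

The proof works at all scales $\mu$ between $k/n$ and $1$. At scale $\mu$, about $\mu n$ indices are undecided, and we show that the problem regularized by $\mu I$ is well conditioned on them. Two facts make this possible for every $\bar M$. A principal pivot inverts a diagonal entry, which forces the resolvent at a random basis to have a large trace. The perturbation then spreads this trace over all directions.

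We borrow several ideas. The outer iteration is the proximal point method [4, 14], which was combined with Newton steps for linear programming in [12]. The inner analysis keeps the iterates sparse in order to use a restricted condition number, as in [1, 18]. Gaussian regularization of resolvents is studied in [2], the proof of Lemma 4.1 is in the spirit of [5], and the last step is an active set identification in the sense of [9].

Section 2 derives the error bound from three deterministic conditions. Section 3 gives the method and its complexity under those conditions. Section 4 verifies them for the random problems.

## 2. A dimension-free Hölderian error bound

In this section and the next, $M$ is monotone and $(u^*,v^*)$ solves (1.1) with $m:=u^*+v^*>0$. Let $B=\{i:v_i^*>0\}$ and let $N$ be its complement. Norms are Euclidean or spectral, and $x_\pm=\max(\pm x,0)$. A pair $(u,v)$ is *complementary* if $u,v\ge0$ and $u^Tv=0$. With any pair we associate

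$$h=v-v^*,\qquad z=(v_B,u_N),\qquad w=(u_B,v_N).$$

Then $(u-u^*)^Th=(z-m)^Tw$. For $\mu>0$ and $p\in\mathbb R^n$, consider the equation

$$u-u^*=(M+\mu I)h+p. \tag{2.1}$$

Put $R=R_\mu=(M_{BB}+\mu I)^{-1}$ and $\zeta=-Rp_B$. Eliminating $h_B$ shows that (2.1) is equivalent to

$$z=m+H_\mu w+g, \tag{2.2}$$

where

$$H_\mu=\begin{pmatrix}R&-RM_{BN}\\ M_{NB}R&M_{NN}+\mu I-M_{NB}RM_{BN}\end{pmatrix},\qquad g=\begin{pmatrix}\zeta\\ M_{NB}\zeta+p_N\end{pmatrix}.$$

We extend vectors and matrices indexed by $B$ by zero, and write $|w|_\mu^2=w^TH_\mu w$.

**Lemma 2.1.** *The function $|\cdot|_\mu$ is a norm. If (2.1) holds, then:*

(i) $\|h-\zeta\|\le|w|_\mu/\sqrt\mu$;

(ii) $\|g_T\|\le\|(H_\mu)_{TT}\|^{1/2}\|p\|/\sqrt\mu$ *for every index set $T$;*

(iii) *if $(u,v)$ is complementary, then $|w|_\mu^2\le-g^Tw$ and $|w|_\mu\le\|p\|/\sqrt\mu$.*

*Proof.* Each $w$ determines one solution of (2.1), and

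$$|w|_\mu^2+g^Tw=h^T(M+\mu I)h+p^Th\ge\mu\|h\|^2+p^Th\ge-\frac{\|p\|^2}{4\mu}.$$

The case $p=0$ shows that $|\cdot|_\mu$ is a norm, and gives (i) by linearity. Taking $w=t\xi$ and minimizing over $t$ gives $|g^T\xi|\le|\xi|_\mu\|p\|/\sqrt\mu$ for all $\xi$. This proves (ii). It also proves (iii), since a complementary pair satisfies $0=z^Tw=m^Tw+|w|_\mu^2+g^Tw$. □

Fix $\Lambda\ge2$ and $1\le k\le n$. Let $\mathcal D$ be the set of powers of two in $[k/n,1]$, and put $\rho_t=\sqrt n\,t^{3/2}$ for $t>0$. A set $T$ is called *$\mu$-light* if $\mu=1$ or $\|m_T\|\le\rho_\mu/\Lambda$.

**Assumption 2.1.**

(a) $\|M\|\le\Lambda$, $\|m\|\le\Lambda\sqrt n$, and $\#\{i:m_i\le t\}\le\Lambda nt$ for all $t\ge k/n$.

(b) If $\mu\in\mathcal D$, $T$ is $\mu$-light and $w$ is supported in $T$, then
$$\|w\|^2+\|(H_\mu w)_T\|^2\le\Lambda|w|_\mu^2.$$

(c) If $\mu\in\mathcal D$, $\mu\le1/\Lambda$ and $U=\{i\in N:m_i\le\Lambda\mu\}$, then
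$$\sqrt\mu\,\|\zeta\|\le\Lambda\|(M_{UB}\zeta)_-\|\quad\text{for all }\zeta\in\mathbb R^B\text{ with }\|M_{BB}\zeta\|\le5\mu\|\zeta\|.$$

Condition (b) is a restricted strong monotonicity. Condition (c) says that every near-null vector of $M_{BB}$ pushes against constraints that are nearly active.

We write $a\lesssim b$ if $a\le\Lambda^Cb$ with an absolute constant $C$. A parameter is *small* if it is at most $\Lambda^{-C}$, and *large* if it is at least $\Lambda^C$, for a suitable absolute $C$.

**Lemma 2.2.** *Under Assumption 2.1 (a) and (b), for $\mu\in\mathcal D$ and every set $T$,*

$$\|(H_\mu)_{TT}\|\lesssim1+(\|m_T\|/\rho_\mu)^{2/3}. \tag{2.3}$$

*If the support of $w$ is $\mu$-light, then for every set $T$,*

$$\|(H_\mu w)_T\|\lesssim(1+\|m_T\|/\rho_\mu)\|w\|. \tag{2.4}$$

*Proof.* Let $\nu\ge\mu$ be the least element of $\mathcal D$ for which $T$ is $\nu$-light. By minimality, $\nu/\mu\lesssim1+(\|m_T\|/\rho_\mu)^{2/3}$. By (b), $\|(H_\nu)_{TT}\|\le\Lambda$.

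Put $\theta=\|(H_\mu)_{TT}\|$. Take a unit vector $w$ supported in $T$ and the corresponding solution of (2.1) with $p=0$. Then $\|h\|\le\sqrt{\theta/\mu}$. The same pair satisfies (2.1) with parameter $\nu$ and $p=(\mu-\nu)h$. Hence (2.2) and Lemma 2.1 (ii) give $\theta\le\Lambda+\sqrt{\Lambda\theta\nu/\mu}$, so $\theta\le4\Lambda\nu/\mu$. This proves (2.3). Applying it to $T\cup\operatorname{supp}w$ gives (2.4). □

**Lemma 2.3.** *Let Assumption 2.1 (a) and (b) hold, let $\kappa$ be small and let $\mu\in\mathcal D$. Suppose that a complementary pair satisfies (2.1) with $\|p\|\le\kappa\mu^2\sqrt n$, and put $Z=\{i:z_i=0\}$. Then $\|m_Z\|\lesssim\kappa\rho_\mu$, and for every set $T$,*

$$\|w\|+\|(z-m)_T\|\lesssim\kappa(\rho_\mu+\|m_T\|). \tag{2.5}$$

*Proof.* Suppose first that $\operatorname{supp}w$ is $\mu$-light. By (b) and Lemma 2.1 (iii), $\|w\|\lesssim\kappa\rho_\mu$. Then (2.5) follows from (2.2), Lemma 2.1 (ii) and Lemma 2.2. Taking $T=Z$ gives $\|m_Z\|\lesssim\kappa\rho_\mu$, because $\kappa$ is small. In particular, $Z$ is $\mu$-light.

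Now replace $p$ by $tp$ with $0\le t\le1$. Since $M+\mu I$ is positive definite, the complementary solution of (2.1) exists, is unique and is continuous in $t$ [6]. The set of $t$ for which $\operatorname{supp}w(t)$ is $\mu$-light contains $0$. For $t'$ near $t$,

$$\operatorname{supp}w(t)\subset\operatorname{supp}w(t')\subset Z(t).$$

The first inclusion shows that this set is closed. The second, with the preceding paragraph, shows that it is open. Hence it contains $1$. □

**Theorem 2.1.** *Let Assumption 2.1 hold. If $(u,v)$ is complementary, $u=Mv+q+r$ and $\delta:=\|v-v^*\|/\sqrt n\le2\Lambda$, then*

$$\delta\lesssim(\|r\|/\sqrt n)^{1/2}+k/n.$$

*Proof.* It suffices to show that, for small $\lambda$, the inequalities

$$\lambda^4\delta\ge k/n,\qquad\|r\|\le\lambda^{14}\delta\|h\|$$

cannot both hold. Suppose that they do. No implied constant below depends on $\lambda$. Write $\rho=\rho_\delta=\sqrt\delta\,\|h\|$. For every $\mu\ge\lambda^4\delta$, equation (2.1) holds with $p=r-\mu h$, and $\|p\|\le2\mu\|h\|$.

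We first bound the set $Z=\{i:z_i=0\}$, which contains $\operatorname{supp}w$. Fix $\kappa=\Lambda^{-C}$ admissible in Lemma 2.3. If $2\delta\le\kappa$, that lemma, with $\mu$ the least power of two not below $2\delta/\kappa$, gives $\|m_Z\|\lesssim\rho$. If $2\delta>\kappa$, the same bound follows from (a).

Next we show that $w$ is small. Since $-m^Tw=h^TMh+r^Th$, we have $m^Tw\le\lambda^{14}\rho^2$. Let $S=\{i:w_i>m_i\}$, and write $w=w'+w''$, where $w'$ is the part of $w$ on $S$. Then

$$\|m_S\|\le\lambda^7\rho,\qquad\|w''\|\le\lambda^7\rho.$$

Let $\nu$ and $\mu$ be the least powers of two not below $\lambda^4\delta$ and $\lambda^2\delta$, respectively. Both lie in $\mathcal D$, we have $\mu\le1/\Lambda$, and $S$ is $\nu$-light. By (2.3), $\|(H_\nu)_{ZZ}\|\lesssim\lambda^{-4}$. Hence (b) and Lemma 2.1 (iii) yield

$$\|w'\|\lesssim|w'|_\nu\le|w|_\nu+|w''|_\nu\lesssim\sqrt\nu\,\|h\|+\lambda^5\rho\lesssim\lambda^2\rho.$$

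We now work at the scale $\mu$, with $U$ as in (c). By (a), $\|m_U\|\lesssim\rho_\mu\lesssim\lambda^3\rho$. By (2.3), the principal submatrices of $H_\mu$ on $S\cup U$ and on $Z\cup U$ have norms $\lesssim1$ and $\lesssim\lambda^{-2}$, respectively. Therefore

$$|w|_\mu+\|(H_\mu w)_U\|\lesssim\|w'\|+\lambda^{-2}\|w''\|\lesssim\lambda^2\rho.$$

Since $\sqrt\mu\,\|h\|\ge\lambda\rho$, Lemma 2.1 (i) gives $\|h-\zeta\|\lesssim\lambda\|h\|$. Thus $\|\zeta\|\ge\|h\|/2$ and

$$\|M_{BB}\zeta\|\le\|p\|+\mu\|\zeta\|\le5\mu\|\zeta\|.$$

Finally, $0\le z_U=m_U+(H_\mu w)_U+M_{UB}\zeta+p_U$. Condition (c) and $\delta\le2\Lambda$ give

$$\lambda\rho\lesssim\|(M_{UB}\zeta)_-\|\le\|m_U\|+\|(H_\mu w)_U\|+\|p\|\lesssim\lambda^2\rho.$$

This is false for small $\lambda$. □

**Corollary 2.1.** *Under Assumption 2.1, every $v$ with $\|v-v^*\|\le\sqrt n$ satisfies*
$$\|v-v^*\|/\sqrt n\lesssim(\|F(v)\|/\sqrt n)^{1/2}+k/n.$$

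*Proof.* We have $\|F(v)\|\le(1+\Lambda)\sqrt n$. Apply Theorem 2.1 to the complementary pair $(Mv+q-F(v),\,v-F(v))$, for which $r=(M-I)F(v)$, and use the triangle inequality. □

## 3. A regularized Newton method with logarithmic complexity

For a center $a\in\mathbb R^n$, consider the equation

$$u=Mv+q+\mu(v-a). \tag{3.1}$$

This is (2.1) with $p=-\mu(a-v^*)$. Let $\Phi_\mu(a)$ be the $v$-part of its unique complementary solution. The proximal map $\Phi_\mu$ is firmly nonexpansive and fixes $v^*$ [14]. Our method approximates it with a single factorization for each value of $\mu$.

**Algorithm 3.1.** *Choose integers $L\ge2$ and $k\ge1$ with $L^3k\le n$. Set $\mu:=1$, $a:=0$ and $\mathcal I:=\emptyset$.*

**Step 1:** *Factorize $M_{\mathcal I\mathcal I}+\mu I$.*

**Step 2:** *Perform the following cycle $L^{12}$ times.*

* *Set $x:=0$.*
* *Repeat $L^2$ times: compute the solution $(u,v)$ of (3.1) with $(u_{\mathcal I},v_{\mathcal I^c})=x$, set $y:=(v_{\mathcal I},u_{\mathcal I^c})$, and update $x:=(x-y/L)_+$.*
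* *Set $a:=v$.*

**Step 3:** *Set $\mathcal I:=\{i:v_i>u_i\}$. If $\mu\ge2L^3k/n$, set $\mu:=\mu/2$ and go to Step 1.*

**Step 4:** *Set $\mathcal U:=\{i:|u_i|+|v_i|\le2\rho_\mu\}$. Return the reduced problem*

$$u=Mv+q,\quad u_{\mathcal I\setminus\mathcal U}=0,\quad v_{\mathcal I^c\setminus\mathcal U}=0,\quad u_{\mathcal U},v_{\mathcal U}\ge0,\quad u_{\mathcal U}^Tv_{\mathcal U}=0. \tag{3.2}$$

The remaining unknowns outside $\mathcal U$ have no sign constraints in (3.2). One Gaussian elimination therefore leaves a problem in $2|\mathcal U|$ unknowns.

The first solve of each cycle is a regularized Newton step. With $J=M_{\mathcal I\mathcal I}$, $f=Ja_{\mathcal I}+q_{\mathcal I}$ and $d=v_{\mathcal I}-a_{\mathcal I}$, it reads $(J+\mu I)d=-f$. If $M$ is skew-symmetric, this is equivalent to

$$(J^TJ+\mu^2I)d=-J^Tf-\mu f,$$

which is an inexact LM step with parameter $\mu^2$ and perturbation vector $-\mu f$. The other solves use the same matrix to correct the errors in $\mathcal I$.

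**Lemma 3.1.** *Let Assumption 2.1 hold, let $L$ be large and let $\mu\in\mathcal D$. Put $S=\mathcal I\triangle B$. Suppose that either $\mu=1$ and $\|a-v^*\|\le2\Lambda\sqrt n$, or*

$$\|a-v^*\|\le2L^{-2}\mu\sqrt n,\qquad\|m_S\|\le L^{-2}\rho_\mu.$$

*Let bars refer to the complementary solution of (3.1). For the last pair computed in the cycle, $w-\bar w$ has $\mu$-light support, and*

$$|w-\bar w|_\mu\le e^{-\sqrt L}\rho_\mu,\qquad\|v-\Phi_\mu(a)\|\le e^{-\sqrt L}\mu\sqrt n.$$

*Proof.* We have $(x_i,y_i)=(w_i,z_i)$ outside $S$, and $(x_i,y_i)=(z_i,w_i)$ on $S$. Also $z-\bar z=H_\mu(w-\bar w)$. Let $\bar Z=\{i:\bar z_i=0\}$. If a $\mu$-light set $T$ contains $S\cup\bar Z\cup\operatorname{supp}x$, then $w-\bar w$ and $x-\bar x$ are supported in $T$, and (b) becomes

$$\|x-\bar x\|^2+\|(y-\bar y)_T\|^2\le\Lambda(x-\bar x)^T(y-\bar y)=\Lambda|w-\bar w|_\mu^2. \tag{3.3}$$

It follows that $\|(y-\bar y)_T\|\le\Lambda\|x-\bar x\|$, and so

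$$\|w-\bar w\|+|w-\bar w|_\mu\lesssim\|x-\bar x\|. \tag{3.4}$$

Suppose that $T$ also contains the support of $x^+=(x-y/L)_+$. Since $\bar x=(\bar x-\bar y/L)_+$ and $L\ge\Lambda$, (3.3) gives

$$\|x^+-\bar x\|^2\le\big\|(x-\bar x-(y-\bar y)/L)_T\big\|^2\le\Big(1-\frac2{\Lambda L}\Big)\|x-\bar x\|^2. \tag{3.5}$$

In the first case of the lemma every set is light, and $\|\bar x\|\le\|\bar u\|+\|\bar v\|\lesssim\rho_1$.

In the second case, Lemma 2.3 gives $\|m_{\bar Z}\|\lesssim L^{-2}\rho_\mu$ and $\|\bar x\|\le\|\bar w\|+\|\bar z_S\|\lesssim L^{-2}\rho_\mu$. We prove by induction that

$$\|x-\bar x\|\le\|\bar x\|,\qquad\|m_{\operatorname{supp}x}\|\le L^{-1/2}\rho_\mu.$$

Both bounds hold for $x=0$. Suppose they hold for $x$, and put $T'=\operatorname{supp}x^+\setminus S$. On $T'$ we have $z_i<Lx_i$. Using (2.5) for $\bar z-m$, and (2.4) and (3.4) for $z-\bar z$, we get

$$\|m_{T'}\|\le L\|x\|+\|(z-m)_{T'}\|\lesssim L^{-1}\rho_\mu+L^{-2}\|m_{T'}\|.$$

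Hence $\|m_{\operatorname{supp}x^+}\|\lesssim L^{-1}\rho_\mu$, which gives the second bound for large $L$. The union of $S$, $\bar Z$ and the two supports is then $\mu$-light. So (3.5) applies and gives the first bound.

In both cases (3.5) holds at every step. The last pair is computed after $L^2-1$ updates, so (3.4) gives $|w-\bar w|_\mu\lesssim e^{-L/(2\Lambda)}\rho_\mu$. This proves the first estimate for large $L$. The second follows from Lemma 2.1 (i), applied to the difference of the two pairs. □

**Theorem 3.1.** *Let Assumption 2.1 hold and let $L$ be large. Algorithm 3.1 performs at most $\log_2n$ factorizations and $L^{14}\log_2n$ linear solves, and it ends with $|\mathcal U|\le L^5k^{3/2}$. Problem (3.2) is solvable, and each of its solutions solves (1.1).*

*Proof.* Every value of $\mu$ used is at least $L^3k/n$, which gives the operation counts. We show that every stage with $\mu<1$ starts with

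$$\|a-v^*\|\le L^{-2}\mu\sqrt n,\qquad\|m_{\mathcal I\triangle B}\|\le L^{-2}\rho_\mu. \tag{3.6}$$

Consider the first stage, or a stage that starts with (3.6). Put $\ell=L^{12}$. Let $a_0,\dots,a_\ell$ be its centers, and define $b_0=a_0$ and $b_j=\Phi_\mu(b_{j-1})$. The distances $\|b_j-v^*\|$ do not increase. By nonexpansiveness and induction on $j$, Lemma 3.1 applies to every cycle, and

$$\|a_j-b_j\|\le je^{-\sqrt L}\mu\sqrt n\le L^{-3}\mu\sqrt n.$$

The lengths $\|b_j-b_{j-1}\|$ do not increase, and their squares sum to at most $\|b_0-v^*\|^2$. Thus $\|b_j-b_{j-1}\|\lesssim\mu\sqrt{n/j}$. Theorem 2.1 with $r=\mu(b_j-b_{j-1})$, together with $k/n\le L^{-3}\mu$, now gives

$$\|a_j-v^*\|\lesssim L^{-3}\mu\sqrt n\qquad(j=\ell-1,\ \ell). \tag{3.7}$$

Apply Lemma 2.3 to $\Phi_\mu(a_{\ell-1})$, and add the error of Lemma 3.1 by means of (b) and (2.4). The last pair of the stage then satisfies

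$$\|w\|+\|(z-m)_T\|\lesssim L^{-3}(\rho_\mu+\|m_T\|)\quad\text{for every }T. \tag{3.8}$$

On the new set $\mathcal I\triangle B$ we have $z_i\le w_i$, so $m_i\le|w_i|+|z_i-m_i|$. By (3.8), $\|m_{\mathcal I\triangle B}\|\lesssim L^{-3}\rho_\mu$. With (3.7), this proves (3.6) for $\mu/2$.

Now let $\mu<2L^3k/n$ be the last value, and write $\rho=\rho_\mu$. By (3.8), for every $i$,

$$|w_i|+|z_i-m_i|\le(\rho+m_i)/4.$$

If $i\in\mathcal U$, then $m_i\le3\rho$. So (a) gives $|\mathcal U|\le3\Lambda(n\mu)^{3/2}\le L^5k^{3/2}$. If $i\notin\mathcal U$, then $m_i>\rho$ and hence $z_i>w_i$. Thus $\mathcal I$ and $B$ agree outside $\mathcal U$, and $(u^*,v^*)$ solves (3.2).

Finally, let $(u,v)$ be any solution of (3.2). Then $w\ge0$ and $0\le h^TMh=-m^Tw$, so $w=0$. Suppose that $z$ has a negative entry. On the segment from $(u^*,v^*)$ to $(u,v)$, take the first point $(u',v')$ at which $z_i'=0$ for some $i\notin\mathcal U$. All points up to this one solve (1.1). Theorem 2.1 with $r=0$, and continuity along the segment, give $\|v'-v^*\|\lesssim L^{-3}\mu\sqrt n$. Lemma 2.3 with $p=-\mu(v'-v^*)$ then yields $m_i\lesssim L^{-3}\rho$. This contradicts $m_i>\rho$. Hence $z\ge0$, and $(u,v)$ solves (1.1). □

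## 4. Perturbed problems with a random solution

Fix $\beta\in(0,1/2)$ and $\sigma\in(0,1]$. Let $\bar M$ be a deterministic monotone matrix with $\|\bar M\|\le1$, and put $M=\bar M+\sigma W$. We consider two classes.

**LCP (i).** The matrix $\bar M$ is otherwise arbitrary. The matrix $W$ is skew-symmetric with independent $N(0,1/n)$ entries above the diagonal. Each index belongs to $B$ independently, with a probability in $[\beta,1-\beta]$.

**LCP (ii).** The indices are divided into two blocks $X$ and $Y$, and

$$\bar M=\begin{pmatrix}0&-\bar A^T\\ \bar A&0\end{pmatrix},\qquad W=\begin{pmatrix}0&-G^T\\ G&0\end{pmatrix},$$

where $G$ has independent $N(0,1/n)$ entries. The set $B$ is uniform among the sets with $|B\cap X|=|B\cap Y|=n_0$, where $\beta n\le n_0\le\min(|X|,|Y|)-\beta n$. Here (1.1) is the optimality system of the linear program

$$\min\ q_X^Tv_X\quad\text{subject to}\quad(\bar A+\sigma G)v_X+q_Y\ge0,\quad v_X\ge0.$$

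In both classes, $m_1,\dots,m_n$ are independent positive random variables with

$$\beta t\le\mathbb P(m_i\le t)\le t/\beta\quad(0\le t\le1),\qquad\mathbb E\,e^{\beta m_i^2}\le2.$$

Uniform variables on $[0,1]$ and half-normal variables are examples when $\beta\le1/4$. The objects $W$, $B$ and $m$ are independent. We set $v^*=(m_B,0)$, $u^*=(0,m_N)$ and $q=u^*-Mv^*$. The algorithm receives only $M$, $q$ and its two parameters.

From now on, $c,c_0,c_1,c_2$ and $C$ denote positive constants that depend only on $\beta$. In class (i), all indices form a single block. A subspace is *split* if it is the sum of its intersections with the coordinate spaces of the blocks. The law of $W$ is invariant under orthogonal conjugations that preserve these spaces. We write $\operatorname{sym}A=(A+A^T)/2$ and note that $K:=\operatorname{sym}(M+\mu I)$ is deterministic.

Besides the Chernoff and Hoeffding inequalities, we use three standard facts [16].

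* $\|W\|\le C$ with probability at least $1-2e^{-n}$.
* For $0<\epsilon\le1$, the unit sphere in dimension $d$ has an $\epsilon$-net with at most $(3/\epsilon)^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net.
* If the $\gamma_i$ are independent standard normal variables, $\sum\lambda_i=1$ and $0\le\lambda_i\le\lambda$, then $\mathbb P(|\sum\lambda_i\gamma_i^2-1|>1/4)\le2e^{-c/\lambda}$.

**Lemma 4.1.** *For $0<\mu\le1$, let $\mathcal T_\mu$ be the event that the trace of $R_\mu$ over each block is at least $c_0n$. For a suitable $c_0$, we have $\mathbb P(\mathcal T_\mu)\ge1-Ce^{-c\mu n}$.*

*Proof.* Fix $W$ with $\|W\|\le C$. Regard $H=H_\mu$ and $\Theta=\operatorname{tr}H$ as functions of $B$. Replacing $B$ by $B\triangle\{i\}$ exchanges $z_i$ and $w_i$, so it performs a principal pivot on $H_{ii}>0$. This replaces $H_{ii}$ by $1/H_{ii}$ and changes $H$ by a matrix of rank at most three. Since $\|H\|\le C/\mu$ for every $B$, it changes $\Theta$ by at most $C/\mu$.

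Let $\pi$ be a law on index sets with $\pi(B\triangle\{i\})\ge c\pi(B)$ for all $B$ and $i$. For $0\le t\le\mu$, the law $\pi_t\propto\pi e^{-t\Theta}$ has the same property with a smaller constant. Pairing $B$ with $B\triangle\{i\}$ shows that $\pi_t(H_{ii}\ge1)\ge c$. Therefore

$$-\frac d{dt}\log\mathbb E_\pi e^{-t\Theta}=\mathbb E_{\pi_t}\Theta\ge cn.$$

Integration over $[0,\mu]$ and Markov's inequality give

$$\pi(\Theta\le cn/2)\le e^{-c\mu n/2}. \tag{4.1}$$

In class (i), take $\pi$ to be the law of $B$. In class (ii), take the product law with inclusion probabilities $n_0/|X|$ and $n_0/|Y|$, multiply it by $2^{-||B\cap X|-n_0|-||B\cap Y|-n_0|}$, and normalize. Since $n_0$ is a mode of both binomial laws, the law of $B$ is at most $9\pi$. So (4.1) applies to both classes, up to a factor $9$.

It remains to compare $\Theta$ with $\operatorname{tr}R$. We have $H_{BB}=R$ and $\operatorname{sym}R=R^TK_{BB}R$. The latter identity gives $\operatorname{tr}K_{BB}\le C\operatorname{tr}R$. For $i\in N$, with $h=e_i-RM_{Bi}$,

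$$H_{ii}=h^TKh\le2K_{ii}+2M_{Bi}^TRM_{Bi}.$$

Hence $\Theta\le C\operatorname{tr}R+2\operatorname{tr}K$. For fixed $\epsilon>0$, the inequality $\operatorname{tr}K_{BB}\ge\beta\operatorname{tr}K-\epsilon n$ fails with probability at most $e^{-c\epsilon^2n}$. This follows from Hoeffding's inequality in class (i), and from $K=\mu I$ in class (ii). When it holds, $\Theta\le C\operatorname{tr}R+2\epsilon n/\beta$.

Choosing $\epsilon$ sufficiently small and using (4.1) gives $\operatorname{tr}R\ge cn$ with the stated probability. In class (ii) the two block traces are equal, because the submatrix of $\bar A+\sigma G$ selected by $B$ is square. □

For a subspace $E$, let $P_E$ be its orthogonal projector. Let $R_E$ be the inverse of the compression of $M+\mu I$ to $E$, extended by zero. For $V\perp E$, the Schur complement on $V$ is

$$\Sigma(V,E)=P_V(M+\mu I-MR_EM)|_V.$$

Its inverse is the compression of $R_{V\oplus E}$ to $V$.

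**Lemma 4.2.** *There is a constant $c_1$ with the following property. Fix $B$ and $0<\mu\le1$, and let $d\le c_1\mu n$. Let $E\subset\mathbb R^B$ and $V\perp E$ be fixed split subspaces, where $E$ has codimension at most $d$ in $\mathbb R^B$ and $\dim V\le d$. Outside an event of probability at most $2e^{-c\mu n}$, which depends only on the compression of $W$ to $V\oplus E$, the event $\mathcal T_\mu$ implies*

$$\operatorname{sym}\Sigma(V,E)\succeq c\sigma^2I.$$

*Proof.* For $\xi\in V$, put $h=\xi-R_EM\xi$. Then $(M+\mu I)h\perp E$, so

$$\xi^T\Sigma\xi=h^TKh=\big\|K^{1/2}(I-R_E\bar M)\xi-\sigma K^{1/2}R_EW\xi\big\|^2.$$

Let $P$ project onto the orthogonal complement of $K^{1/2}(I-R_E\bar M)V$. Then

$$\xi^T\Sigma\xi\ge\sigma^2(W\xi)^TQ(W\xi),\qquad Q=R_E^TK^{1/2}PK^{1/2}R_E.$$

We have $0\preceq Q\preceq\operatorname{sym}R_E\preceq I/\mu$, and $\operatorname{sym}R_E-Q$ has rank at most $d$. Also $R_\mu-R_E$ has rank at most $d$ and norm at most $2/\mu$. On $\mathcal T_\mu$, each block trace of $Q$ is therefore at least $c_0n-3d/\mu\ge c_0n/2$, provided $c_1\le c_0/6$.

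Condition on $P_EWP_E$, which determines $Q$ and is independent of $P_EWP_V$. Suppose that each block trace of $Q$ is at least $c_0n/2$. In class (i), $P_EW\xi$ is Gaussian with covariance $\|\xi\|^2P_E/n$. In class (ii), its covariance is $P_E(\|\xi_Y\|^2P_X+\|\xi_X\|^2P_Y)/n$. In both classes,

$$\varphi(\xi):=\mathbb E\,(W\xi)^TQ(W\xi)\ge c_0\|\xi\|^2/2.$$

If $\varphi(\xi)=1$, then $(W\xi)^TQ(W\xi)$ is a weighted chi-square variable whose weights sum to one and are at most $C/(\mu n)$. Take a $1/4$-net of the unit sphere of the Euclidean norm $\sqrt\varphi$. A union bound shows that $(W\xi)^TQ(W\xi)\ge\varphi(\xi)/2$ for all $\xi\in V$, except with probability $2\cdot12^de^{-c\mu n}$. Now choose $c_1$ sufficiently small. □

**Lemma 4.3.** *In both classes, for $1\le k\le n$, there is $\Lambda\le(2/\sigma)^C$ such that the following holds with probability at least $1-Ce^{-ck}$. Assumption 2.1 is satisfied, and*

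$$n/\Lambda\le\operatorname{tr}R_\mu\le\Lambda n\quad\text{for all }\mu\in\mathcal D. \tag{4.2}$$

*Proof.* We may suppose that $k$ exceeds a constant, since otherwise the claim is empty for large $C$. Each event below at scale $\mu$ fails with probability at most $Ce^{-c\mu n}$. The sum of these bounds over $\mathcal D$ is at most $Ce^{-ck}$.

*Condition (a).* We have $\|M\|\le C$ and $\|m\|\le C\sqrt n$ except with probability $Ce^{-cn}$. For any fixed $c_2\in(0,1)$, Chernoff's inequality at dyadic values of $t$ gives the following, except with probability $Ce^{-ck}$. For all $t\ge c_2k/n$, at most $Cnt$ indices have $m_i\le t$. For all $t\in\mathcal D$, each block contains at least $cnt$ indices $i\in N$ with $m_i\le t$. The constants in these counts do not depend on $c_2$. This proves (a).

*Condition (b).* For $\mu=1$ it follows from

$$\|w\|^2+\|H_1w\|^2=\|h\|^2+\|(M+I)h\|^2\le C|w|_1^2,$$

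where $h$ corresponds to $w$ with $p=0$. Let $\mu<1$, put $t=c_2\mu$, and condition on $B$ and $m$. A set with $\|m_T\|\le\rho_t$ has at most $nt$ elements with $m_i>t$, so $|T|\le Cnt$. The number of such sets is at most

$$e^{nt}\prod_i\big(1+e^{-m_i^2/t^2}\big)\le\exp\Big(nt+\sum_{j\ge0}Cnt(j+1)e^{-j^2}\Big)\le e^{Cnt}. \tag{4.3}$$

Fix such a set $T$, and put $B'=B\setminus T$ and $\Sigma=\Sigma(\mathbb R^T,\mathbb R^{B'})$. Lemma 4.2 gives $\operatorname{sym}\Sigma\succeq c\sigma^2I$.

To bound $\|\Sigma\|$, condition on the rows and columns of $W$ indexed by $T$. Let $V$ be the smallest split subspace of $\mathbb R^{B'}$ that contains the columns of $M_{B'T}$ and $M_{TB'}^T$. It has dimension at most $4|T|$ and is independent of $W_{B'B'}$. Apply Lemma 4.2 to $V$ and its orthogonal complement in $\mathbb R^{B'}$. It shows that the compression of $(M_{B'B'}+\mu I)^{-1}$ to $V$ has norm at most $C\sigma^{-2}$. Hence $\|\Sigma\|\le C\sigma^{-2}$.

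If $c_2$ is sufficiently small, both applications are allowed. By (4.3), on $\mathcal T_\mu$ they hold for all these sets $T$ at once, outside an event of probability $Ce^{-c\mu n}$.

Let $w$ be supported in $T$, take the corresponding solution of (2.1) with $p=0$, and put $\xi=h_T$. The pair $(w_T,(H_\mu w)_T)$ arises from $(\xi,\Sigma\xi)$ by exchanging some coordinates. Thus

$$|w|_\mu^2=\xi^T\Sigma\xi\ge c\sigma^6\big(\|w\|^2+\|(H_\mu w)_T\|^2\big).$$

So (a) and (b) hold with $\Lambda_0=C\sigma^{-6}$ in place of $\Lambda$.

*The trace bounds.* The lower bound is Lemma 4.1. Let $\eta\in\mathbb R^B$ be independent of $W_{BB}$, given $B$. Apply Lemma 4.2 to the smallest split subspace containing $\eta$ and its complement in $\mathbb R^B$. Except with probability $Ce^{-c\mu n}$,

$$\eta^TR_\mu\eta\le C\sigma^{-2}\|\eta\|^2. \tag{4.4}$$

Take $\eta$ standard Gaussian and condition on $R_\mu$. The second moment of $\eta^TR_\mu\eta$ is at most three times its squared mean. By the Paley-Zygmund inequality, $\eta^TR_\mu\eta\ge\frac12\operatorname{tr}R_\mu$ with probability at least $1/12$. Also $\|\eta\|^2\le24n$ with probability at least $23/24$. Comparing with (4.4), we get $\operatorname{tr}R_\mu\le C\sigma^{-2}n$, except with probability $Ce^{-c\mu n}$.

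*Condition (c).* Let $\epsilon$ be a power of two of order $(\sigma/2)^{C'}$, where the constant $C'$ is sufficiently large. For $\mu\in\mathcal D$ with $\mu\le\epsilon^3$, put

$$t=\mu/\epsilon^3,\qquad\nu=\epsilon^2t,\qquad U=\{i\in N:m_i\le t\}.$$

Let $V$ be spanned by the right singular vectors of $M_{BB}$ with singular values at most $\nu$. Monotonicity gives $\nu\|R_\nu^T\eta\|^2\le\eta^TR_\nu\eta$ for every $\eta$. Hence

$$\dim V\le4\nu^2\|R_\nu\|_F^2\le4\nu\operatorname{tr}R_\nu\le C\sigma^{-2}\epsilon^2nt.$$

Condition on $B$, $m$ and $W_{BB}$, and take an $\epsilon$-net of the unit sphere of $V$. For a net point $\zeta'$, the entries of $M_{UB}\zeta'$ are independent Gaussian variables. At least $cnt$ of them have variance at least $\sigma^2/(2n)$. Whatever its mean, each of these exceeds $c\sigma/\sqrt n$ in absolute value with probability at least $1/2$. By Chernoff's inequality and a union bound, all net points satisfy

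$$\|M_{UB}\zeta'\|_1\ge c\sigma t\sqrt n, \tag{4.5}$$

except with probability $e^{-cnt}$.

Let $\mathbf 1$ be the vector of ones. The vector $\eta=M_{UB}^T\mathbf 1$ is independent of $W_{BB}$ and has norm at most $C\sqrt{nt}$. By (4.4) at scale $\nu$, every net point satisfies

$$|\mathbf 1^TM_{UB}\zeta'|=|\eta^TR_\nu(M_{BB}+\nu I)\zeta'|\le2\sqrt{\nu\,\eta^TR_\nu\eta}\le C\sigma^{-1}\epsilon t\sqrt n. \tag{4.6}$$

Since $2\|x_-\|_1=\|x\|_1-\mathbf 1^Tx$ and $|U|\le Cnt$, (4.5) and (4.6) give $\|(M_{UB}\zeta')_-\|\ge c\sigma\sqrt t$.

Now let $\zeta$ be a unit vector with $\|M_{BB}\zeta\|\le5\mu$. Its distance from $V$ is at most $5\epsilon$. So some net point satisfies

$$\|\zeta-\zeta'\|\le11\epsilon,\qquad\|(M_{BB}+tI)(\zeta-\zeta')\|\le17\epsilon t.$$

Use Lemma 2.1 (ii) at scale $t$, with $p_B=-(M_{BB}+tI)(\zeta-\zeta')$ and $p_N=0$. Since $\|m_U\|\le C\rho_t$, Lemma 2.2 gives

$$\|M_{UB}(\zeta-\zeta')\|\le\Lambda_0^C\epsilon\sqrt t.$$

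By the choice of $\epsilon$, it follows that $\|(M_{UB}\zeta)_-\|\ge c\sigma\sqrt t\ge c\sigma\sqrt\mu$.

All three conditions become weaker as $\Lambda$ increases. We may therefore take $\Lambda=C\max(\Lambda_0,\epsilon^{-3})$. □

We can now state the main result.

**Theorem 4.1.** *There is a constant $C=C(\beta)$ such that, in each of the classes (i) and (ii), for every admissible $\bar M$ and every integer $1\le k\le n$, the following statements hold with probability at least $1-Ce^{-k/C}$.*

(i) *The error bound (1.2) holds for all $v$ with $\|v-v^*\|\le\sqrt n$.*

(ii) *For every integer $L\ge(2/\sigma)^C$ with $L^3k\le n$, Algorithm 3.1 uses at most $\log_2n$ factorizations and $L^{14}\log_2n$ linear solves. It returns a solvable problem (3.2) with at most $L^5k^{3/2}$ complementarity conditions, and every solution of that problem solves (1.1).*

*Proof.* Combine Lemma 4.3 with Corollary 2.1 and Theorem 3.1. □

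If $n<L^3k$, the original problem is already of the stated size. Failure probability $\varepsilon$ requires only $k=O(\log(2/\varepsilon))$, which does not depend on $n$.

We finish by showing that the Hölderian form of the error bound is necessary. The next result applies in particular to all of class (ii).

**Proposition 4.1.** *Suppose that $M$ is skew-symmetric and that Assumption 2.1 and (4.2) hold. Let $\kappa$ be small. For every $\mu\in\mathcal D$ with $\mu\ge k/(\kappa n)$, there is a point $v$ such that*

$$\frac{\kappa\mu}2\le\frac{\|v-v^*\|}{\sqrt n}\le\kappa\mu,\qquad\frac{\|F(v)\|}{\sqrt n}\le\kappa\mu^2.$$

*Thus the order $1/2$ in (1.2) cannot be increased with a constant independent of $n$.*

*Proof.* Let $\nu$ be the least power of two not below $\sqrt\kappa\,\mu$, and put $\mu_0=\min\mathcal D<2k/n$. If $s_j$ are the singular values of $M_{BB}$, then $\operatorname{tr}R_t=\sum_jt/(t^2+s_j^2)$. If all $s_j$ were at least $\nu$, we would have

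$$\operatorname{tr}R_{\mu_0}\le2(\mu_0/\nu)\operatorname{tr}R_\nu\le4\sqrt\kappa\,\Lambda n,$$

contrary to (4.2). So there is a right singular vector $f$ with singular value below $\nu$. Scale it so that $\|f\|=\kappa\mu\sqrt n$, and let $v=\Phi_\mu(v^*+f)$.

Firm nonexpansiveness gives $\|h\|\le\|f\|$ and $\|F(v)\|\le\mu\|h-f\|\le\mu\|f\|$. Since $M_{BB}$ is skew-symmetric, the vector $\zeta=\mu R_\mu f$ satisfies $\|f\|/\sqrt2\le\|\zeta\|\le\|f\|$ and $\|M_{BB}\zeta\|\le\nu\|\zeta\|$.

By Lemma 2.3, $\|m_Z\|\lesssim\kappa\rho_\mu\le\kappa^{1/4}\rho_\nu$, so $Z$ is $\nu$-light. The vector $g=(\zeta,M_{NB}\zeta)$ also arises at scale $\nu$, from $p_B=-(M_{BB}+\nu I)\zeta$ and $p_N=0$. Hence $\|g_Z\|\lesssim\sqrt\nu\,\|f\|$ by Lemma 2.1 (ii). Lemma 2.1 (iii) and condition (b) give $|w|_\mu\lesssim\|g_Z\|$. By Lemma 2.1 (i), $\|h-\zeta\|\lesssim\kappa^{1/4}\|f\|$. Therefore $\|h\|\ge\|f\|/2$. □

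## 5. Conclusions

For a perturbed monotone matrix and a random strictly complementary solution, the natural residual provides a Hölderian error bound of order $1/2$ that is uniform in the dimension, up to an additive term of order $k/n$. This bound, together with restricted strong monotonicity at every scale, lets a regularized Newton method decide all but a bounded number of indices in $O(\log n)$ linear solves, for fixed $\sigma$ and fixed confidence.

We have not optimized the powers of $1/\sigma$, and we make no claim about the practical speed of Algorithm 3.1. The proof uses both sources of randomness. We do not know whether a random solution alone, with no perturbation of the matrix, permits a polylogarithmic bound.
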